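\documentclass{article}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\cL}{\mathcal{L}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}

\begin{document}
\title{A Gaussian method of optimal order for fractional powers of accretive operators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the computation of $\cL^{-\alpha}$, $0<\alpha<1$, for an m-accretive operator whose numerical range lies in a given closed convex set $\Omega$, symmetric about the real axis and with leftmost point $1$. The set may be bounded or unbounded. We construct a Gaussian rule that uses $n$ real shifts and determine its worst-case error, for every $n$ and every such $\Omega$, up to a factor that depends only on $\alpha$. Up to a factor of the same kind, no algorithm that accesses $\cL$ through $n$ shifted solves or products has a smaller worst-case error, even if it is adaptive and randomized and uses complex shifts and blocks of vectors of a fixed size. For the inverse square root the constants are absolute. The error is evaluated for sectors, truncated sectors and parabolic regions.
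\end{abstract}

\section{Introduction}

Let $\cL$ be a closed, densely defined operator in a complex Hilbert space $\mathcal H$, with numerical range
\[
F(\cL)=\{\langle \cL u,u\rangle : u\in \operatorname{dom}\cL,\ \|u\|=1\}.
\]
We call a set $\Omega\subset\CC$ \emph{admissible} if it is closed, convex, symmetric about the real axis, contains more than one point, and satisfies $\min_{z\in\Omega}\Re z=1$. Any other positive value of the minimum reduces to this one by scaling. We write $\cL\in\mathcal A(\Omega)$ if $F(\cL)\subseteq\Omega$ and $0$ belongs to the resolvent set of $\cL$. The usual enclosures for regularly accretive operators \cite{Kato} and for their discretizations are
\[
\Sigma_{\beta}=\{1+re^{i\theta\pi}: r\ge0,\ |\theta|\le\beta\},\qquad
\Sigma_{\beta,\rho}=\{z\in\Sigma_\beta:|z-1|\le\rho\},
\]
which are admissible for $0\le\beta\le1/2$. For $\cL\in\mathcal A(\Omega)$ and $0<\alpha<1$ one has
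\begin{equation}\label{bala}
\cL^{-\alpha}=\frac{\sin(\alpha\pi)}{\pi}\int_0^\infty \varsigma^{-\alpha}(\varsigma\mathcal I+\cL)^{-1}\,d\varsigma .
\end{equation}
Each node of a quadrature rule for (\ref{bala}) costs one shifted linear solve. We ask which accuracy can be guaranteed on $\mathcal A(\Omega)$ with $n$ solves.

Denich and Novati \cite{DN} treat $\alpha=1/2$ by splitting the integral and applying the $n$-point Gauss--Legendre rule to both parts. For $\beta<1/2$ they obtain asymptotic error estimates of the form
\begin{equation}\label{old}
c\,\frac{(\ln n)^2}{n^4}\quad\text{on }\Sigma_\beta,\qquad
c_1\rho^{-1/4}\exp\Big(-c_2\frac{n}{\rho^{1/8}}\Big)\quad\text{on }\Sigma_{\beta,\rho},
\end{equation}
the second one for $n$ beyond a threshold that depends on $\rho$.

Faster approximations are known for particular sets. Sinc quadrature converges like $e^{-c\sqrt n}$ for regularly accretive operators \cite{BLP}. On the half-line $\Sigma_0$ the best rational approximation of degree $n$ has error asymptotic to $4^{1+\alpha}\sin(\alpha\pi)e^{-2\pi\sqrt{\alpha n}}$ \cite{Stahl}, and order estimates for Markov functions on an interval or a disk are given in \cite{And,Pek}. On a fixed sector, the rate $\exp(-2\pi\sqrt{\alpha(1-\beta)n})$ follows, after the substitution $z=1/\lambda$, from the results of \cite{XXYZ,XZ} on the tapered poles of \cite{HHT}. These are bounds for specific constructions, and \cite[Remark 1.3]{XZ} points out that no matching minimax lower bound is proved there. For a bounded interval we refer to the conformal map quadratures of \cite{HaleHT}. General compact admissible sets are treated with the Faber transform in \cite{BR,Kni,BBL}. The closest work to ours is that of Beckermann, Bisch and Luce \cite[Section 2.2]{BBL}. Their bound decays geometrically in $n$, but its prefactor degenerates as the set grows, and it does not cover unbounded sets.

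Here we answer the question for all admissible sets and all $n$ at once. The answer is the number
\begin{equation}\label{eps}
\varepsilon_n(\Omega)=\sup_{0<\mu<\mu_\Omega}e^{-J(\mu)},\qquad
J(\mu)=\frac{\pi^2(2n+1)}{2\mu}+\frac1\mu\int_0^\mu Q(t)\,dt ,
\end{equation}
where the function $Q$ and the number $\mu_\Omega\in(0,\infty]$ are read off from the exterior conformal map of $\Omega$, see (\ref{Q}) and (\ref{muO}). We construct an $n$-point Gaussian approximation $\mathcal R_n$, with real negative poles, such that
\[
\|\cL^{-\alpha}-\mathcal R_n(\cL)\|\le C_\alpha\,\varepsilon_n(\Omega),\qquad \cL\in\mathcal A(\Omega),
\]
where $C_\alpha$ depends only on $\alpha$ (Theorem \ref{upper}). Conversely, every algorithm that approximates $\cL^{-\alpha}v$ from $n$ shifted solves or products with $\cL$ has, with high probability, an error of at least
\[
e^{-6\alpha}\sin(\alpha\pi)\,\varepsilon_n(\Omega)
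\]
for some normal matrix in $\mathcal A(\Omega)$ and some unit vector $v$ (Theorem \ref{lower}). The algorithm may be adaptive, randomized and nonlinear, but it has no access to $\cL^*$.

For $\alpha=1/2$ the estimates (\ref{old}) are thus replaced by
\[
\exp\Big(-\pi\sqrt{(1-\beta)(2n+1)}\Big)\qquad\text{and}\qquad
\rho^{-1/4}\exp\Big(-\frac{\pi^2(1-\beta)(2n+1)}{\Lambda}\Big),
\]
where $\rho\ge1$ and $\Lambda\le\ln(80\rho)$ is a conformal invariant. On $\Sigma_{\beta,\rho}$ the second expression takes over from the first when $4\pi^2(1-\beta)(2n+1)$ exceeds $\Lambda^2$. Both are sharp up to absolute constants. As explained above, the upper rate on a fixed unbounded sector is not new. Our contributions are the two-sided formula for arbitrary admissible sets, its uniformity in $\Omega$ and $n$, and the optimality among algorithms.

Several tools are borrowed. The change of variable is a half-plane form of the Faber transform of Markov functions \cite{BR,Kni}. The comparison argument for the Gaussian error and the use of Chebyshev rational functions follow \cite{Braess,BBL}. Testing against a squared Blaschke product is a classical way to get lower bounds for Markov functions, cf.\ \cite{And}. Random rotations of a fixed spectrum are used in \cite{Chewi,DEM} to bound the number of matrix-vector products from below.

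Section \ref{S2} defines the method and Section \ref{S3} bounds the scalar quadrature error. Section \ref{S4} contains the two theorems and their consequences for sectors and parabolic regions. Truncated sectors are treated in Section \ref{S5}. Throughout, $\Pi_n$ denotes the complex polynomials of degree at most $n$, and $N=2n+1$ with $n\ge1$. The letter $C$ and the constants implied by $\mathcal O(\cdot)$ and $\asymp$ depend only on $\alpha$.

\section{The Gaussian approach}\label{S2}

\subsection{The change of variable}

Fix an admissible $\Omega$, and let $\HH=\{\Re\zeta>0\}$. Remove the closure of $\Omega$ from the Riemann sphere and let $D$ be the component that contains $0$. Let $\psi$ be the conformal map of $\HH$ onto $D$ with $\psi(1)=0$ and $\psi'(1)<0$. It extends continuously to the imaginary axis, which it maps into $\Omega$. By symmetry there is $b\in(1,\infty]$ such that $\psi$ decreases from $1$ to $-\infty$ on $(0,b)$. If $\Omega$ is bounded, then $b$ is finite and is a simple pole of $\psi$. Otherwise $b=\infty$, and all terms with $b$ in the denominator are to be read as zero.

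The substitution $\varsigma=-\psi(x)$ in (\ref{bala}) gives
\begin{equation}\label{rep}
\lambda^{-\alpha}=\frac{\sin(\alpha\pi)}{\pi}\int_1^b\frac{\psi'(x)}{\psi(x)-\lambda}\,w(x)\,dx,
\qquad w(x)=(-\psi(x))^{-\alpha},
\end{equation}
for $\lambda\in\Omega$. The next statement is a version of a classical formula for the Faber polynomials of convex sets \cite{KP}.

\begin{proposition}\label{herglotz}
For each $\lambda\in\Omega$ there is a positive measure $M_\lambda$ on $\RR$, of mass at most $2$, such that
\begin{equation}\label{kernel}
\frac{\psi'(\zeta)}{\psi(\zeta)-\lambda}-\frac{2\zeta}{b^2-\zeta^2}=\int_\RR\frac{dM_\lambda(y)}{\zeta-iy},\qquad\zeta\in\HH .
\end{equation}
\end{proposition}

\begin{proof}
The left side is the logarithmic derivative of
\[
\chi_\lambda(\zeta)=(\lambda-\psi(\zeta))(1-\zeta^2/b^2),
\]
which is analytic and has no zeros in $\HH$. The harmonic function $\arg\chi_\lambda$ is bounded. Indeed, if $\Omega$ is unbounded, then $\psi$ omits a half-line issuing from $\lambda$. If $\Omega$ is bounded, then on $\HH\setminus(0,b]$ the function $\psi$ omits the broken line $[\lambda,1]\cup(-\infty,1]$, and $1-\zeta^2/b^2$ omits $[0,\infty)$.

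Hence $\arg\chi_\lambda$ is the Poisson integral of its boundary function $\theta(y)$. Since $1+y^2/b^2>0$, this is a branch of $\arg(\lambda-\psi(iy))$. As $y$ increases, $\psi(iy)$ runs once along the convex curve $\partial D$ with $D$ on its right. Therefore $\theta$ is nondecreasing, with upward jumps where the curve passes through $\lambda$, and its total increase is at most $2\pi$.

Put $dM_\lambda=d\theta/\pi$. Differentiating the Poisson integral in the vertical direction shows that the two sides of (\ref{kernel}) have the same real part. Their difference is thus a constant $ia$, where $a=\lim_{x\to+\infty}\partial_x\arg\chi_\lambda(x)$. Boundedness of the argument forces $a=0$.
\end{proof}

The function in (\ref{eps}) is
\begin{equation}\label{Q}
Q(t)=\alpha\ln\frac{\chi_1(e^t)}{\chi_1(1)}
=\alpha\ln\frac{(1-\psi(e^t))(1-e^{2t}/b^2)}{1-1/b^2},\qquad t\ge0 .
\end{equation}

\begin{proposition}\label{weight}
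We have $Q(0)=0$ and $\alpha\le Q'\le2\alpha$. For $1<x<b$,
\begin{equation}\label{wup}
w(x)\le e^{-Q(\ln x)}\Big(1-\frac1x\Big)^{-\alpha},\qquad\text{and}\qquad
w(x)\le\Big(\frac{b^2-1}{x^2-1}\Big)^{\alpha}\ \text{ if }b<\infty .
\end{equation}
If $c\le b$ is finite and $1<x<c$, then
\begin{equation}\label{wlow}
w(x)\ge e^{-Q(\ln x)}\Big(\frac{c^2-x^2}{c^2-1}\Big)^{\alpha}.
\end{equation}
\end{proposition}

\begin{proof}
By (\ref{kernel}), the function $x\chi_1'(x)/\chi_1(x)=\int x^2(x^2+y^2)^{-1}dM_1(y)$ is nondecreasing for $x>0$ and is at most $2$. Let $u=1-\psi$. The Schwarz--Pick lemma for the self-map $s\mapsto\psi^{-1}(1-s)$ of $\HH$ gives $xu'(x)/u(x)\ge1$ on $(0,b)$. Letting $x\to0$, we conclude that $x\chi_1'/\chi_1\ge1$ for all $x>0$. This proves the bounds on $Q'$.

For $1<x<b$ we have $w=(u-1)^{-\alpha}$ and
\[
u(x)=e^{Q(\ln x)/\alpha}\Big(1-\frac{x^2-1}{b^2-1}\Big)^{-1}.
\]
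Hence $u\ge e^{Q(\ln x)/\alpha}\ge x$ and $u-1\ge(x^2-1)/(b^2-1)$, which gives (\ref{wup}). The inequality $w\ge u^{-\alpha}$ gives (\ref{wlow}).
\end{proof}

\subsection{The choice of the parameters}\label{S22}

Let $\mathrm K(k)$ be the complete elliptic integral of the first kind with modulus $k$. For $\ell>0$ put $K_\ell=\mathrm K(\sqrt{1-e^{-2\ell}})$ and
\[
V_\ell=\frac{\pi\mathrm K(e^{-\ell})}{K_\ell},\qquad
d\omega_\ell(t)=\frac{dt}{K_\ell\sqrt{(1-e^{-2t})(1-e^{2t-2\ell})}},\quad 0<t<\ell .
\]
Then $\omega_\ell$ is a probability measure, symmetric about $\ell/2$. In the variable $x=e^t$ it is the classical Green equilibrium measure of $[1,e^\ell]$ in $\HH$. That is, the potential
\[
U_\ell(z)=\int\ln\Big|\frac{z+e^t}{z-e^t}\Big|\,d\omega_\ell(t)
\]
is continuous and satisfies
\begin{equation}\label{U}
U_\ell=V_\ell\ \text{ on }[1,e^\ell],\qquad U_\ell=0\ \text{ on }i\RR,\qquad 0\le U_\ell\le V_\ell\ \text{ on }\HH .
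\end{equation}
The number $\mu_\ell=\pi^2/(2V_\ell)$ increases continuously from $0$ to $\infty$ with $\ell$. We set
\begin{equation}\label{muO}
\mu_\Omega=\mu_{\ln b}\quad\text{if }b<\infty,\qquad \mu_\Omega=\infty\quad\text{otherwise}.
\end{equation}
The standard inequalities for elliptic integrals \cite[Section 19.9]{DLMF} give
\begin{equation}\label{ell}
\ell\le\mu_\ell\le\ell+\ln4,\qquad e^{V_\ell}\le\frac{16}{1-e^{-2\ell}},\qquad \ell\le K_\ell\le\ell+\frac\pi2 .
\end{equation}
We work with the following analogue of the Mhaskar--Saff functional \cite{ST}:
\[
\Phi(\ell)=NV_\ell+\int Q\,d\omega_\ell .
\]

\begin{proposition}\label{PhiJ}
For every $\ell>0$ we have $J(\mu_\ell)-5\alpha\le\Phi(\ell)\le J(\mu_\ell)+\pi\alpha$.
\end{proposition}

\begin{proof}
Let $A(\ell)=\int_0^1Q(\ell s)\,ds$, so that $J(\mu_\ell)=NV_\ell+A(\mu_\ell)$. Since $0\le A'\le\alpha$, we have $0\le A(\mu_\ell)-A(\ell)\le\alpha\ln4$. The measure $\omega_\ell$ dominates $dt/K_\ell$ on $[0,\ell]$, and $0\le Q\le2\alpha\ell$ there. By (\ref{ell}),
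\[
\Big|\int Q\,d\omega_\ell-A(\ell)\Big|\le\Big(1-\frac{\ell}{K_\ell}\Big)2\alpha\ell\le\pi\alpha .\qedhere
\]
\end{proof}

The continuous function $\Phi(\ell)-Q(\ell)$ tends to $+\infty$ as $\ell\to0$. Since $\omega_\ell$ has mean $\ell/2$, it is at most $\pi^2N/(2\ell)-\alpha\ell/2$. It therefore has a first zero $\ell_0$. Until the end of Section \ref{S3} we fix
\[
\ell=\min(\ell_0,\ln b),\qquad c=e^\ell,
\]
and write $\Phi,V,U,\omega$ for the corresponding objects. Then
\begin{equation}\label{balance}
Q(\ell)\le\Phi\le NV+\alpha\ell,\qquad \alpha\ell^2\le\pi^2N,\qquad \Phi=Q(\ell)\ \text{ if }c<b .
\end{equation}
If $\ell\le1$, then (\ref{ell}) gives $\Phi\ge3V>2>Q(\ell)$, and so $c=b$.

By (\ref{balance}) and the definition of $\Phi$,
\[
d\sigma(t)=\frac{\Phi-Q(t)}{NV}\,d\omega(t)
\]
is a probability measure on $[0,\ell]$. Let
\[
h=\pi\sqrt{3/\alpha},\qquad m=\lfloor\ell/h\rfloor,\qquad k=n-m .
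\]
Note that $m\le\sqrt{N/3}\le n$. Define $t_1,\dots,t_k$ by $\sigma([0,t_j])=(j-\frac12)/k$, and put
\begin{equation}\label{q}
q(x)=\prod_{j=1}^k(x+e^{t_j})\prod_{j=1}^m(x+e^{jh}).
\end{equation}
The first group of factors determines the rate of convergence. The second, much smaller group prevents the errors from different scales from adding up.

\subsection{The quadrature rule}

By Proposition \ref{weight}, $w(x)\le(x-1)^{-\alpha}$. Hence the weight $w/q^2$ on $(1,b)$ has finite moments up to order $2n-1$, and it has an $n$-point Gaussian rule. Denote the nodes by $x_j\in(1,b)$ and the weights by $w_j/q(x_j)^2$, so that $w_j>0$. The error functional
\[
\mathcal E(f)=\int_1^bf(x)w(x)\,dx-\sum_{j=1}^nw_jf(x_j)
\]
vanishes for $f\in\Pi_{2n-1}/q^2$. Our approximation of (\ref{rep}) is
\begin{equation}\label{Rn}
\mathcal R_n(\lambda)=\frac{\sin(\alpha\pi)}{\pi}\Big(a_n+\sum_{j=1}^n\frac{w_j|\psi'(x_j)|}{\lambda-\psi(x_j)}\Big),
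\qquad a_n=\mathcal E\Big(\frac{2x}{b^2-x^2}\Big).
\end{equation}
The constant $a_n$ is zero for unbounded $\Omega$. For bounded $\Omega$ it is finite, because $w$ vanishes like $(b-x)^\alpha$ at $b$. Evaluating $\mathcal R_n(\cL)v$ takes $n$ independent solves with real shifts. By (\ref{rep}), (\ref{kernel}) and Fubini's theorem,
\begin{equation}\label{errrep}
\lambda^{-\alpha}-\mathcal R_n(\lambda)=\frac{\sin(\alpha\pi)}{\pi}\int_\RR e_n(iy)\,dM_\lambda(y),
\qquad e_n(z)=\mathcal E\Big(\frac1{x-z}\Big),
\end{equation}
for all $\lambda\in\Omega$.

\section{General error analysis}\label{S3}

In view of (\ref{errrep}) we have to bound $e_n$ on the imaginary axis. The first step is the argument of \cite[Theorem 2.6]{BBL}, adapted to the half-plane.

\begin{proposition}\label{freud}
Let $z\in i\RR$ and $R\in\Pi_n/q$ with $R(z)\ne0$. Then
\[
|e_n(z)|\le\sqrt2\,I(R),\qquad I(R)=\int_1^b\frac{|R(x)|^2}{|R(z)|^2}\,\frac{w(x)}{|x-z|}\,dx .
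\]
\end{proposition}

\begin{proof}
Let $R_0(x)=\prod_j(x-x_j)/q(x)$. The function
\[
\frac1{x-z}\Big(1-\frac{R_0(x)R(x)}{R_0(z)R(z)}\Big)
\]
belongs to $\Pi_{2n-1}/q^2$, and $R_0$ vanishes at the nodes. Hence
\[
e_n(z)=\int_1^b\frac{R_0(x)R(x)}{R_0(z)R(z)}\,\frac{w(x)}{x-z}\,dx ,
\]
and the Cauchy--Schwarz inequality gives $|e_n(z)|^2\le I(R_0)I(R)$. Now use the same identity with $R=R_0$. Since $R_0^2w\ge0$ and all the numbers $1/(x-z)$ lie in one closed quadrant, we get $I(R_0)\le\sqrt2\,|e_n(z)|$. The two inequalities imply the claim.
\end{proof}

To construct a test function $R$ we use the map $\eta(z)=\sqrt{(z-1)/(z-c)}$ of the complement of $[1,c]$ onto $\HH$. The Green function of this complement with pole at $-e^t$ is
\[
g(z,t)=\ln\Big|\frac{\eta(z)+\eta(-e^t)}{\eta(z)-\eta(-e^t)}\Big| .
\]
Let $\tau(z)$ be the point of $[0,\ell]$ nearest to $\ln|z|$, with $\tau(0)=0$. The following estimates are proved in the Appendix.

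\begin{proposition}\label{green}
Let $z\in i\RR\cup(c,\infty)$. The total variation of $g(z,\cdot)$ on $[0,\ell]$ is at most $6$, and
\[
\int g(z,t)\,d\omega(t)=V-U(z),\qquad \int g(z,t)\,|t-\tau(z)|\,d\omega(t)\le CV .
\]
\end{proposition}

\begin{proposition}\label{test}
For each $z\in i\RR$ there is $R\in\Pi_n/q$ such that
\[
|R(z)|^2\ge C^{-1}e^{\Phi-V-\tau(z)/2},\qquad
|R(x)|^2\le Ce^{Q(\tau(x))-\tau(x)/2}\quad(1<x<b).
\]
\end{proposition}

\begin{proof}
We take $R=TS$, with one factor for each product in (\ref{q}).

\emph{The factor $T$.} Let
\[
\Theta(\zeta)=\prod_{j=1}^k\frac{\eta(\zeta)+\eta(-e^{t_j})}{\eta(\zeta)-\eta(-e^{t_j})} .
\]
We have $|\Theta|\ge1$, with equality on both sides of $[1,c]$. The function $\Theta+1/\Theta$ is even in $\eta$. It is therefore a rational function of $\zeta$, and it belongs to $\Pi_k/\prod_j(\zeta+e^{t_j})$.

Let $\zeta\in i\RR\cup(c,\infty)$. The counting function of the points $t_j$ differs from $k\sigma([0,t])$ by at most $1/2$. Integration by parts and the variation bound give
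\[
\Big|\ln|\Theta(\zeta)|-k\int g(\zeta,t)\,d\sigma(t)\Big|\le3 .
\]
In the density of $\sigma$ we replace $Q(t)$ by $Q(\tau(\zeta))$. Since $Q'\le2$, the other two statements of Proposition \ref{green} yield
\begin{equation}\label{Theta}
\ln|\Theta(\zeta)|=\frac kN\big(\Phi-Q(\tau(\zeta))\big)\Big(1-\frac{U(\zeta)}V\Big)+\mathcal O(1).
\end{equation}
If $c<x<b$, then $\tau(x)=\ell$ and $\Phi=Q(\ell)$. Thus $|\Theta|\le C$ on the whole of $(1,b)$. At the point $z$ we have $U(z)=0$. Since $2k=N-(2m+1)$ and $Q\ge0$, it follows from (\ref{Theta}) that
\[
2\ln|\Theta(z)|\ge\Phi-Q(\tau(z))-\frac{2m+1}{N}\Phi-C .
\]
By (\ref{balance}),
\[
\frac{2m+1}{N}\Phi\le V+2mV+\frac{(2m+1)\alpha\ell}{N}\le V+C,
\]
because $mV\le\pi^2/(2h)$ by (\ref{ell}), and $m,\ell\le C\sqrt N$. Take $T=\Theta+1/\Theta$ if $|\Theta(z)|\ge2$, and $T=1$ otherwise. In both cases $|T(z)|\ge|\Theta(z)|/2$, so that
\begin{equation}\label{T}
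|T(z)|^2\ge C^{-1}e^{\Phi-V-Q(\tau(z))},\qquad |T|\le C\ \text{ on }(1,b).
\end{equation}

\emph{The factor $S$.} Put $H(t)=Q(t)/2-t/4$ and $\delta_j=H(jh)-H((j-1)h)$. Then $|H'|\le1$ and $|\delta_j|\le h$. Define
\[
S(\zeta)=\prod_{j=1}^m\frac{e^{\delta_j}\zeta+e^{jh}}{\zeta+e^{jh}} .
\]
Let $\Re\zeta\ge0$, and recall that $0\le\ln|1+y|\le|y|$ for $\Re y\ge0$. The logarithm of the modulus of the $j$th factor is $\mathcal O(|\zeta|e^{-jh})$ if $|\zeta|<e^{jh}$, and $\delta_j+\mathcal O(e^{jh}/|\zeta|)$ otherwise. The remainders form two geometric series, and the $\delta_j$ telescope. Hence
\[
\ln|S(\zeta)|=H\big(h\lfloor\tau(\zeta)/h\rfloor\big)+\mathcal O(1)=H(\tau(\zeta))+\mathcal O(1).
\]
Together with (\ref{T}) this proves both inequalities.
\end{proof}

\begin{proposition}\label{scalar}
We have $\sup_{\lambda\in\Omega}|\lambda^{-\alpha}-\mathcal R_n(\lambda)|\le C\varepsilon_n(\Omega)$.
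\end{proposition}

\begin{proof}
Let $z\in i\RR$. Propositions \ref{freud} and \ref{test} give
\[
|e_n(z)|\le Ce^{V-\Phi}\int_1^b e^{Q(\tau(x))}\,e^{(\tau(z)-\tau(x))/2}\,\frac{w(x)}{|x-z|}\,dx .
\]
Suppose first that $\ell>1$, so that $V\le\pi^2/2$. We use $|x-z|\ge\max(x,e^{\tau(z)})$, the first bound in (\ref{wup}), and $Q'\ge\alpha$. In the variable $t=\ln x$ the integral is at most
\[
\int_0^\ell\frac{e^{-|t-\tau(z)|/2}}{(1-e^{-t})^\alpha}\,dt+\int_\ell^\infty\frac{e^{-\alpha(t-\ell)}}{(1-e^{-t})^\alpha}\,dt\le C .
\]
If $\ell\le1$, then $b=c\le e$. By the second bound in (\ref{wup}) the integral is at most $C(b-1)$, while $e^V\le C/(b-1)$ by (\ref{ell}).

In both cases $|e_n(z)|\le Ce^{-\Phi}$. Since $\mu_\ell\le\mu_\Omega$, Proposition \ref{PhiJ} gives $e^{-\Phi}\le e^{5\alpha}\varepsilon_n(\Omega)$. The result follows from (\ref{errrep}), because $M_\lambda$ has mass at most $2$.
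\end{proof}

\section{Estimates for operators}\label{S4}

\subsection{The error of the method}

\begin{theorem}\label{upper}
For each $0<\alpha<1$ there is a constant $C_\alpha$ such that, for every admissible $\Omega$, every $n\ge1$ and every $\cL\in\mathcal A(\Omega)$, the approximation (\ref{Rn}) satisfies
\[
\|\cL^{-\alpha}-\mathcal R_n(\cL)\|\le C_\alpha\,\varepsilon_n(\Omega).
\]
\end{theorem}

\begin{proof}
By \cite{CP}, $\|r(A)\|\le(1+\sqrt2)\max_{F(A)}|r|$ for every matrix $A$ and every rational function $r$ without poles in $F(A)$. (The constant has been lowered to $2$, see \cite{LS}, but its value does not matter here.) We transfer this bound to $\cL$.

Let $r(\lambda)=r_0+\sum_jr_j(\lambda+\varsigma_j)^{-1}$ be a finite sum with $\varsigma_j>0$, and let $v\in\operatorname{dom}\cL$. Let $A$ be the orthogonal compression of $\cL$ to the span of $v$ and the vectors $y_j=(\cL+\varsigma_j\mathcal I)^{-1}v$. Then $F(A)\subseteq\Omega$ and $(A+\varsigma_j\mathcal I)y_j=v$. Hence $r(\cL)v=r(A)v$, and by density $\|r(\cL)\|\le(1+\sqrt2)\sup_\Omega|r|$.

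Apply this to the difference between a Riemann sum for (\ref{bala}) and $\mathcal R_n$. Since $\|(\varsigma\mathcal I+\cL)^{-1}\|\le(1+\varsigma)^{-1}$, a suitable sequence of Riemann sums converges to $\cL^{-\alpha}$ in norm and to $\lambda^{-\alpha}$ uniformly on $\Omega$. Proposition \ref{scalar} completes the proof.
\end{proof}

\subsection{A lower bound in the mean}

An adaptive algorithm chooses its approximation after it has seen part of the data. To defeat it we need a single spectral distribution on which all rational functions are inaccurate. Let $\mathcal Q_n$ be the set of quotients $P_1/P_2$ with $P_1,P_2\in\Pi_n$ and $P_2\not\equiv0$. At a pole, the modulus of such a function is taken to be $+\infty$.

\begin{proposition}\label{mean}
For every finite $\ell\in(0,\ln b]$ there is a probability measure $\nu$ on $\Omega$, without atoms, such that
\[
\int|\lambda^{-\alpha}-r(\lambda)|\,d\nu(\lambda)\ge16^{-\alpha}\sin(\alpha\pi)\,e^{-\Phi(\ell)},\qquad r\in\mathcal Q_n .
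\]
\end{proposition}

\begin{proof}
Put $c=e^\ell$ and
\[
\kappa(\zeta)=\frac{c}{K_\ell(\zeta+1)(\zeta+c)} .
\]
The substitution $y=\tan\theta$ shows that $\int_\RR|\kappa(iy)|\,dy=2$. Let $\nu$ be the image of $\frac12|\kappa(iy)|\,dy$ under $y\mapsto\psi(iy)$. This map takes each value at most twice, so $\nu$ has no atoms.

We may assume that $r\in L^1(\nu)$. The function $r\circ\psi$ has at most $n$ poles in $\HH$, counted with multiplicity. Let $B$ be the product of the factors $(\zeta-a)/(\zeta+\bar a)$ over these poles $a$, and put
\[
\varphi(\zeta)=B(\zeta)\,\overline{B(\bar\zeta)}\,\kappa(\zeta).
\]
Then $|\varphi|=|\kappa|$ on $i\RR$, and $\varphi=|B|^2\kappa\ge0$ on the positive axis.

We claim that $\int_\RR r(\psi(iy))\varphi(iy)\,dy=0$. Expand $r$ in partial fractions. The terms with a pole in $D$ become bounded after composition with $\psi$ and multiplication by $B$. Every other nonconstant term gives a multiple of a power of $(\psi-z_0)^{-1}$ with $z_0\notin D$, or of $\psi$ if $\infty\notin D$. These functions are analytic and univalent in $\HH$, so they lie in the Smirnov class, which is an algebra \cite[Chapters 2 and 3]{Duren}. Thus $(r\circ\psi)\varphi$ is in the Smirnov class and has integrable boundary values. It therefore belongs to $H^1(\HH)$, and its integral over the boundary vanishes.

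For $1<x<b$ the residue theorem gives
\[
\int_\RR\frac{\psi'(x)}{\psi(x)-\psi(iy)}\,\varphi(iy)\,dy=2\pi\varphi(x).
\]
We multiply by $w(x)$ and integrate over $(1,b)$. Fubini's theorem applies, since the kernel is bounded by $|\psi'(x)|/(1-\psi(x))$. By (\ref{rep}) and the claim,
\[
\frac12\int_\RR\big(\psi(iy)^{-\alpha}-r(\psi(iy))\big)\varphi(iy)\,dy=\sin(\alpha\pi)\int_1^bw|B|^2\kappa\,dx .
\]
Restricting the last integral to $(1,c)$ and writing $x=e^t$, we obtain
\[
\int|\lambda^{-\alpha}-r|\,d\nu\ge\sin(\alpha\pi)\int w(x)|B(x)|^2\sqrt{\frac{x-1}{x+1}\cdot\frac{c-x}{c+x}}\;d\omega_\ell(t).
\]
We apply Jensen's inequality to the right side. By (\ref{U}), the $\omega_\ell$-mean of $\ln|B|^2$ is at least $-2nV_\ell$, and the mean of the logarithm of the square root is $-V_\ell$. Moreover, (\ref{U}) and (\ref{ell}) give
\[
\int\ln\frac{c^2-x^2}{c^2-1}\,d\omega_\ell=-V_\ell+\int\ln\frac{(c+x)^2}{c^2-1}\,d\omega_\ell\ge-V_\ell-\ln(1-c^{-2})\ge-\ln16 .
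\]
By (\ref{wlow}), the mean of $\ln w$ is therefore at least $-\int Q\,d\omega_\ell-\alpha\ln16$. Adding the three contributions proves the result.
\end{proof}

\begin{proposition}\label{finite}
There are $\vartheta>e^{-6\alpha}\sin(\alpha\pi)\varepsilon_n(\Omega)$, points $\lambda_1,\dots,\lambda_L\in\Omega$ and positive weights $\nu_1,\dots,\nu_L$ with sum $1$ such that
\[
\sum_{i=1}^L\nu_i|\lambda_i^{-\alpha}-r(\lambda_i)|\ge\vartheta,\qquad r\in\mathcal Q_n .
\]
\end{proposition}

\begin{proof}
Since $\pi+\ln16<6$, Proposition \ref{PhiJ} allows us to choose $\ell<\ln b$ and $\vartheta$ with
\[
e^{-6\alpha}\sin(\alpha\pi)\varepsilon_n(\Omega)<\vartheta<16^{-\alpha}\sin(\alpha\pi)e^{-\Phi(\ell)} .
\]
Let $\nu$ be the measure of Proposition \ref{mean}, and take finitely supported probability measures $\nu^{(j)}$ on $\Omega$ that converge weakly to $\nu$. Suppose that for each $j$ there is $r_j\in\mathcal Q_n$ with $\int|\lambda^{-\alpha}-r_j|\,d\nu^{(j)}<\vartheta$.

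Normalize the joint coefficient vector of the numerator and denominator of $r_j$, and pass to a convergent subsequence. Then $r_j\to r$ in the spherical metric, locally uniformly outside a finite set $Z$, where $r\in\mathcal Q_n$ or $r\equiv\infty$. Let $A>0$, and let $0\le\phi\le1$ be continuous with compact support in $\Omega\setminus Z$. The functions $\phi\min(A,|\lambda^{-\alpha}-r_j|)$ converge uniformly, so
\[
\int\phi\min(A,|\lambda^{-\alpha}-r|)\,d\nu\le\vartheta .
\]
As $\nu(Z)=0$, monotone convergence gives $\int|\lambda^{-\alpha}-r|\,d\nu\le\vartheta$. This excludes $r\equiv\infty$ and contradicts Proposition \ref{mean}. Hence some $\nu^{(j)}$ has the required property.
\end{proof}

In particular, Propositions \ref{scalar} and \ref{finite} show that the error of best uniform approximation of $\lambda^{-\alpha}$ on $\Omega$ from $\mathcal Q_n$ is $\asymp\varepsilon_n(\Omega)$.

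\subsection{Optimality of the method}

An \emph{algorithm with $n$ steps and block size $p$} receives a unit vector $v\in\CC^d$ and a random seed. It accesses a $d\times d$ matrix $\cL$ only as follows. At each step it chooses a shift $z\in\CC\cup\{\infty\}$ and vectors $u_1,\dots,u_p\in\CC^d$. It is then given the vectors $(\cL-z\mathcal I)^{-1}u_i$, or the vectors $\cL u_i$ if $z=\infty$, or a failure message if $z$ is an eigenvalue. After $n$ steps it returns a vector $y\in\CC^d$.

All choices, and the output, are arbitrary measurable functions of the information received so far. They may also depend on $\alpha$ and $\Omega$. Quadrature rules and rational Krylov methods with adaptively chosen poles are examples, and $y=\mathcal R_n(\cL)v$ is an example with $p=1$.

\begin{theorem}\label{lower}
Let $0<\alpha<1$, let $\Omega$ be admissible, and let $n,p\ge1$ and $\delta>0$. There is a dimension $d$ with the following property. For every algorithm with $n$ steps and block size $p$ there are a normal matrix $\cL\in\CC^{d\times d}$ with $F(\cL)\subseteq\Omega$ and a unit vector $v$ such that, with probability at least $1-\delta$,
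\[
\|\cL^{-\alpha}v-y\|\ge e^{-6\alpha}\sin(\alpha\pi)\,\varepsilon_n(\Omega).
\]
\end{theorem}

\begin{proof}
Take $\vartheta$, $\lambda_i$ and $\nu_i$ from Proposition \ref{finite}. Split $\CC^d$ into $L$ blocks of dimension $d_0$, where $d_0$ will be large. Let $\Delta$ act on the $i$th block as multiplication by $\lambda_i$. Let $f_i$ be a unit vector in that block, and put $v_0=\sum_i\sqrt{\nu_i}f_i$. With a Haar distributed unitary matrix $Y$ we set
\[
\cL=Y^*\Delta Y,\qquad v=Y^*v_0 .
\]
Then $\cL$ is normal, and $F(\cL)\subseteq\Omega$ by convexity. It suffices to prove the bound with probability at least $1-\delta$ over $Y$ for each fixed seed. Averaging over the seed then produces the required fixed $Y$.

We reveal $Y$ only as it is needed. Suppose that it has been revealed on a subspace $X$, with image $X'$. Conditionally on this information, $Y:X^\perp\to X'^\perp$ is a uniformly distributed isometry. To evaluate $Yu$ for a vector $u\notin X$ determined by the past, take a fresh standard complex Gaussian vector $\xi$. Map the normalized projection of $u$ on $X^\perp$ to the normalized projection of $\xi$ on $X'^\perp$. This replaces $X'$ by $X'+\CC\xi$. To evaluate $Y^*u'$, exchange the roles of the two spaces and use a separate supply of Gaussian vectors. This replaces $X'$ by $X'+\CC u'$. By the invariance of Haar measure, each operation samples the correct conditional law and leaves the remaining isometry uniformly distributed.

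We start by evaluating $v=Y^*v_0$, so that $X'=\CC v_0$. In each step that does not fail, we first evaluate $Yu_1,\dots,Yu_p$. We then apply $(\Delta-z\mathcal I)^{-1}$ or $\Delta$, and evaluate $Y^*$ on the results. At the end we evaluate $Yy$. The evaluations of $Y$ use at most $np+1$ independent Gaussian vectors $\xi_1,\dots,\xi_{np+1}$, which we draw in advance. Let $G_i$ be the span of their components in the $i$th block. The space $G=\bigoplus_iG_i$ is invariant under every function of $\Delta$. By induction, after $j$ steps
\[
X'\subseteq\{P(\Delta)q_j(\Delta)^{-1}v_0:P\in\Pi_j\}+G,
\]
where $q_j\in\Pi_j$ is the product of the factors $\lambda-z$ over the successful finite shifts used so far. Consequently $Yy\in r(\Delta)v_0+G$ for some $r\in\mathcal Q_n$, which depends on the run.

Let $\pi_i$ be the squared norm of the orthogonal projection of $f_i$ on $G_i$. Estimating block by block, we find
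\[
\|\cL^{-\alpha}v-y\|^2=\|\Delta^{-\alpha}v_0-Yy\|^2\ge\sum_i\nu_i|\lambda_i^{-\alpha}-r(\lambda_i)|^2(1-\pi_i)\ge\vartheta^2\big(1-\max_i\pi_i\big).
\]
The last step uses the Cauchy--Schwarz inequality and Proposition \ref{finite}, which holds for all $r$ simultaneously. By unitary invariance the expectation of $\pi_i$ is at most $(np+1)/d_0$. Markov's inequality gives $\max_i\pi_i\le L(np+1)/(\delta d_0)$ with probability at least $1-\delta$. Since $\vartheta>e^{-6\alpha}\sin(\alpha\pi)\varepsilon_n(\Omega)$, the theorem follows for large $d_0$.
\end{proof}

\subsection{Explicit expression of the error}

By Theorems \ref{upper} and \ref{lower}, any evaluation of $\varepsilon_n(\Omega)$ describes both the error of the method and the best attainable error.

\begin{corollary}\label{sector}
For $0\le\beta\le1/2$ and $n\ge1$,
\[
\varepsilon_n(\Sigma_\beta)=\exp\Big(-\pi\sqrt{2\alpha(1-\beta)N}\Big).
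\]
\end{corollary}

\begin{proof}
With $\gamma=2(1-\beta)$ we have $\psi(\zeta)=1-\zeta^\gamma$, $\mu_\Omega=\infty$ and $Q(t)=\alpha\gamma t$. The function $J(\mu)=\pi^2N/(2\mu)+\alpha\gamma\mu/2$ has its minimum $\pi\sqrt{\alpha\gamma N}$ at $\mu=\pi\sqrt{N/(\alpha\gamma)}$.
\end{proof}

Unlike the algebraic rate in (\ref{old}), the optimal rate therefore depends on the angle. For convection-diffusion operators a smaller enclosure is available, namely
\[
\mathcal P_a=\{z\in\CC:(\Im z)^2\le a^2(\Re z-1)\},\qquad a>0 .
\]
For example, let $\cL u=-u''+au'$ on $(0,1)$ with Dirichlet conditions, the test problem of \cite{DN}. If $\|u\|=1$, then $\Re\langle\cL u,u\rangle=\|u'\|^2\ge\pi^2$ and $|\Im\langle\cL u,u\rangle|\le a\|u'\|$. Hence $\cL\in\mathcal A(\mathcal P_{2a})$.

\begin{corollary}\label{parabola}
Let $\Gamma=\ln(1+a^2)$. Uniformly in $a>0$ and $n\ge1$,
\[
\varepsilon_n(\mathcal P_a)\asymp
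\begin{cases}
\exp\big(-\pi\sqrt{\alpha N}\big), & \pi^2N\le\alpha\Gamma^2,\\[1mm]
(1+a^2)^\alpha\exp\big(-\sqrt{2\alpha\pi^2N+2\alpha^2\Gamma^2}\big), & \pi^2N>\alpha\Gamma^2 .
\end{cases}
\]
\end{corollary}

\begin{proof}
We have $\psi(\zeta)=1-A\zeta^2-(1-A)\zeta$, where $A\in(0,1)$ solves $(1-A)^2=a^2A$. Thus $1/A=a^2+2-A\asymp e^\Gamma$, and
\[
Q(t)=\alpha t+\alpha(t-\Gamma)_++\mathcal O(1),\qquad
J(\mu)=\frac{\pi^2N+\alpha\mu^2+\alpha(\mu-\Gamma)_+^2}{2\mu}+\mathcal O(1).
\]
The main term is minimal at $\mu^2=\pi^2N/\alpha$ in the first case, and at $\mu^2=(\pi^2N+\alpha\Gamma^2)/(2\alpha)$ in the second.
\end{proof}

So the class $\mathcal A(\mathcal P_a)$ is as hard as the half-plane class until $n$ is of order $\Gamma^2$. For fixed $a$ and $n\to\infty$, the self-adjoint rate $e^{-2\pi\sqrt{\alpha n}}$ is recovered, with a prefactor of order $(1+a^2)^\alpha$.

\section{The case of bounded operators}\label{S5}

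For bounded $\Omega$ the constraint $\mu<\mu_\Omega$ in (\ref{eps}) eventually becomes active, and the convergence becomes geometric. On a truncated sector the transition and the prefactor can be found explicitly.

\begin{corollary}\label{bounded}
Let $\Omega=\Sigma_{\beta,\rho}$ with $0\le\beta\le1/2$ and $\rho\ge1$. The positive number $\Lambda=2(1-\beta)\mu_\Omega$ satisfies $\ln\rho-\frac14\le\Lambda\le\ln(80\rho)$. Uniformly in $\beta$, $\rho$ and $n\ge1$,
\[
\varepsilon_n(\Sigma_{\beta,\rho})\asymp
\begin{cases}
\exp\big(-\pi\sqrt{2\alpha(1-\beta)N}\big), & 2\pi^2(1-\beta)N\le\alpha\Lambda^2,\\[1mm]
\rho^{-\alpha/2}\exp\big(-\pi^2(1-\beta)N/\Lambda\big), & 2\pi^2(1-\beta)N>\alpha\Lambda^2 .
\end{cases}
\]
\end{corollary}

\begin{proof}
Put $\gamma=2(1-\beta)\in[1,2]$, $u=1-\psi$ and $\xi=\zeta/b$. We claim that
\begin{equation}\label{SC}
\frac{\zeta u'(\zeta)}{u(\zeta)}=\frac{s}{1-\xi^2},\qquad s=\sqrt{\gamma^2+(4-\gamma^2)\xi^2}.
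\end{equation}
For $\beta=0$ this follows from $u=\rho\xi^2/(1-\xi^2)$. For $\beta>0$ it is the Schwarz--Christoffel formula for $\ln u$. Indeed, on each side of the boundary either $\arg u$ or $|u|$ is constant, so $(\zeta u'/u)^2$ is real on $i\RR$. This function tends to $\gamma^2$ at $0$ and to zero at the preimages of the two other corners. By reflection it is an even rational function. It vanishes at infinity, and its only poles are double poles at $\pm b$. Together with $\zeta u'/u\sim(1-\xi)^{-1}$ as $\xi\to1$, these properties give (\ref{SC}).

For $\zeta=e^t$, (\ref{Q}) and (\ref{SC}) yield
\[
\frac{Q'(t)}{\alpha}-\gamma=\frac{s-2\xi^2}{1-\xi^2}-\gamma=\frac{(2-\gamma)(4-\gamma^2)\xi^2}{(s+\gamma)(s+2)}\in\Big[0,\frac{\xi^2}{2}\Big],
\]
and hence
\begin{equation}\label{Qlin}
0\le\frac{Q(t)}\alpha-\gamma t\le\frac{e^{2t}}{4b^2}.
\end{equation}
The map $(1+\xi)/(1-\xi)$ sends $\HH$ onto the exterior of the unit disk. Therefore $\chi_1(b)=4\operatorname{cap}\Omega$, where the logarithmic capacity satisfies $\rho/4\le\operatorname{cap}\Omega\le\rho$. At $t=\ln b$, (\ref{Qlin}) reads
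\[
b^\gamma\le\frac{4\operatorname{cap}\Omega}{1-b^{-2}}\le e^{1/4}b^\gamma .
\]
It follows that $e^{-1/4}\rho\le b^\gamma\le4\rho+1\le5\rho$. Since $\ln b\le\mu_\Omega\le\ln(4b)$, this proves the bounds on $\Lambda=\gamma\mu_\Omega$.

Finally, (\ref{Qlin}) shows that
\[
J(\mu)=\frac{\pi^2N}{2\mu}+\frac{\alpha\gamma\mu}{2}+\mathcal O(1),\qquad 0<\mu\le\mu_\Omega .
\]
The main term is minimal at the smaller of $\pi\sqrt{N/(\alpha\gamma)}$ and $\Lambda/\gamma$. These are the two cases of the statement, because $e^{-\alpha\Lambda/2}\asymp\rho^{-\alpha/2}$.
\end{proof}

For $\alpha=1/2$ the prefactor $\rho^{-1/4}$ of (\ref{old}) is retained, while $\rho^{1/8}$ in the exponent is replaced by a logarithm of $\rho$.

\section{Conclusions}

For $0<\alpha<1$ and every admissible enclosure of the numerical range, the accuracy that $n$ shifted solves can guarantee for $\cL^{-\alpha}v$ is $\varepsilon_n(\Omega)$, up to a factor that depends only on $\alpha$. A Gaussian rule attains it with real shifts that are fixed in advance, so all the solves can run in parallel. In the worst case, adaptivity, randomization, complex shifts and blocks of a fixed size gain at most a constant factor.

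The analysis assumes exact arithmetic and knowledge of the map $\psi$. We have not optimized $C_\alpha$, and we make no claim about the practical ranking of methods for small $n$. The lower bound uses complex matrices of large dimension. For $\Omega\subset\RR$ they are Hermitian, so solves with $\cL^*$ are covered as well. For general $\Omega$ we do not know whether access to the adjoint can improve the rate.

\appendix

\section{Proof of Proposition \ref{green}}

The function $\int g(\cdot,t)\,d\omega(t)+U$ is bounded and harmonic on the complement of $[1,c]$ in the sphere, since the singularities at the points $-e^t$ cancel. By (\ref{U}) its boundary values are equal to $V$. This proves the identity.

Let $z\in i\RR\cup(c,\infty)$, $s=e^t\in[1,c]$ and $a=\eta(-s)=\sqrt{(1+s)/(c+s)}$. Note that $a$ increases with $t$. From
\[
\eta(z)^2-a^2=\frac{(c-1)(z+s)}{(z-c)(c+s)}
\]
we get
\begin{equation}\label{gform}
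e^{g(z,t)}=\frac{|\eta(z)+a|^2\,|z-c|\,(c+s)}{(c-1)\,|z+s|}.
\end{equation}

Suppose first that $\ell\le1$. We have $|\eta(z)+a|\ge a$ and $|z+s|\ge s$. Hence each of $2\ln|\eta(z)+a|$, $\ln(c+s)$ and $\ln|z+s|$ has a $t$-derivative of modulus at most $1$, and the variation of $g(z,\cdot)$ is at most $3$. The moment bound follows from the identity, because $|t-\tau(z)|\le1$.

Now let $\ell>1$. Both $|z-1|(c+s)$ and $(1+s)|z-c|$ are at most $2c(|z|+s)$, and $|z|+s\le\sqrt2\,|z+s|$. So (\ref{gform}) gives $e^g\le8\sqrt2\,c/(c-1)<e^3$. Moreover, with $\theta=\arg\eta(z)$,
\[
e^{2g}=\frac{X+2\cos\theta}{X-2\cos\theta},\qquad X=\frac{a}{|\eta(z)|}+\frac{|\eta(z)|}{a}.
\]
Thus $g$ increases for $a<|\eta(z)|$ and decreases for $a>|\eta(z)|$. As $0\le g\le3$, its variation is at most $6$.

It remains to prove the moment bound. The number $a^2$ is within a factor $2$ of $e^t/c$. For $z\in i\RR$, $|\eta(z)|^2$ is within a factor $\sqrt2$ of $e^{\tau(z)}/c$. For $z>c$ we have $\eta(z)>1>a$ and $\tau(z)=\ell$. In both cases
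\[
\varrho:=\min\Big(\frac a{|\eta(z)|},\frac{|\eta(z)|}a\Big)\le2e^{-|t-\tau(z)|/2},
\]
and therefore
\[
g(z,t)\le\min\Big(3,\ln\frac{1+\varrho}{1-\varrho}\Big)\le6\varrho\le12\,e^{-|t-\tau(z)|/2}.
\]
If $I$ is an interval of length $1$ and $t_0\in I$, then (\ref{U}) gives $\omega(I)\ln\coth\frac12\le U(e^{t_0})\le V$. Summing over consecutive intervals of length $1$ on both sides of $\tau(z)$, we obtain $\int g(z,t)|t-\tau(z)|\,d\omega(t)\le CV$. \qed

\end{document}
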